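# Message Complexity of $n-1$-Strong-Equilibrium for Consensus in Unidirectional Rings and Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacob-Fanani and Harel [1] showed that an $n-1$-strong-equilibrium for binary consensus with uniform inputs requires odd $n$, and must decide on the parity of the inputs. We ask whether the all-to-all exchange used to compute this parity is forced as well. We consider synchronous networks with known node names, in which a coalition communicates only over the links. A link is charged one message for each round in which some honest run uses it.

In a unidirectional ring, $n(n-1)$ messages are necessary and sufficient. In a complete network, a randomized algorithm reaches an exact equilibrium with $6n-6$ messages in two rounds, without cryptographic assumptions, and every algorithm needs $6n-o(n)$ messages. The upper bound also holds for fair leader election.

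Finally, the optimum for deterministic algorithms in a complete network is $(1+o(1))\,n\log_2 n$ messages.

## I. INTRODUCTION

Rational agents follow a distributed algorithm only if they cannot profit by deviating from it. Algorithms that withstand a coalition of all agents but one were given for leader election by Abraham *et al.* [3], and for consensus by Afek *et al.* [4]. Jacob-Fanani and Harel [1] proved that such a consensus algorithm exists only for odd $n$, and that it is then unique *as a function*: it outputs the XOR of the inputs. This does not say whether the *communication* of [4], in which every input travels to every node, is also unavoidable.

There are $n\ge3$ nodes $V=\{1,\dots,n\}$, with publicly known names and private links. Each node has a uniform input bit and a private random tape drawn from a finite or countable set. We call this pair its *seed*. Seeds are independent, and values of probability zero are discarded.

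All nodes start together. In each round a node sends, on each outgoing link, a finite string or nothing, depending on its seed and on what it received in earlier rounds. As in [2], a coalition may agree on anything in advance, but during the run it communicates only over the links, under the same timing.

**Definition 1** (Consensus Algorithm). *A run is honest if all nodes follow the algorithm. In every honest run of a consensus algorithm, all nodes decide within a fixed number of rounds on the same bit, which is the input of some node.*

**Definition 2** ($k$-Strong-Equilibrium). *Each node has a utility for agreement on 0 and a utility for agreement on 1. An erroneous outcome is worth at most the smaller of the two. An algorithm provides a $k$-strong-equilibrium if, for all such utilities, every coalition of at most $k$ nodes and every value of its inputs, no deviation raises the expected utility of a member.*

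**Definition 3** (Cost). *The slot $(u,w,t)$ is the link from $u$ to $w$ in round $t$. It is active if it carries a message in some honest run. For an algorithm $\mathcal A$, $cost(\mathcal A)$ is the number of active slots, and $msg(\mathcal A)\le cost(\mathcal A)$ is the largest number of messages in a single honest run.*

The two measures coincide when the communication pattern is fixed, as it is in all our algorithms. In general, $cost$ charges for an informative silence, as is done in [2], while $msg$ does not.

The equilibria of [3, 4] use $\Theta(n^2)$ messages, and [2] shows that a deterministic equilibrium exists only in networks where all the inputs can be shared resiliently. The closest subquadratic result we know is due to Clementi *et al.* [5]. They solve fair consensus and leader election in a complete network with $O(n\log n)$ messages, against coalitions of size $o(n/\log n)$, and their equilibrium holds with high probability. Unlike ours, their algorithm also tolerates faulty nodes and works in the gossip model. For the different requirement of privacy against $k$ nodes, XOR needs $\Omega(nk)$ messages [6]. We know of no earlier nontrivial message lower bound for the equilibria considered here.

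After restating the equilibrium condition (II), we prove that the optimal cost in a unidirectional ring is $n(n-1)$ (III). In a complete network, cost $6n-o(n)$ is necessary (IV) and $6n-6$ suffices (V). For deterministic algorithms the optimum there is $n\log n\pm O(n\log\log n)$ (VI). Logarithms are in base 2.

## II. FROM EQUILIBRIUM TO UNBIASABLE DECISIONS

**Definition 4** (Unbiasable Algorithm). *A consensus algorithm is unbiasable if, for every honest node $v$, every joint strategy of $V\setminus\{v\}$ and every bit $b$, node $v$ decides $b$ with probability at most $\frac12$.*

**Proposition 1.** *A consensus algorithm provides an $n-1$-strong-equilibrium iff it is unbiasable.*

*Proof.* Suppose it is unbiasable, and let a coalition miss $v$. Given the coalition's inputs, honest play yields each bit with probability exactly $\frac12$. A deviation yields each bit with probability at most $\frac12$, and otherwise an erroneous outcome. Hence no member gains.

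Conversely, assume an equilibrium. Fix $v$, and let $\beta_b$ be the supremum of $\mathbb P(v\text{ decides }b)$ over the strategies of $C=V\setminus\{v\}$. These strategies may be taken to ignore the true inputs of $C$, since inputs can be simulated. Give $C$ true inputs that contain both bits, and let $q_b$ be the probability of $b$ under honest play.

If the members of $C$ value only the outcome $b$, they can run any strategy and then all decide $b$. The outcome is legal whenever $v$ decides $b$, so $\beta_b\le q_b$. Thus $\beta_0+\beta_1\le1$. By validity, pretending that all inputs of $C$ equal $b$ gives $\beta_b\ge\frac12$. So $\beta_0=\beta_1=\frac12$. ∎

Let $\Phi$ denote the outcome of an honest run, as a function of the seeds. The lower bounds use three facts about an unbiasable algorithm.

1. **Balance.** For any fixed seeds of $V\setminus\{v\}$, $\Phi$ is a uniform bit. Indeed, honest play with these seeds is a strategy under which $v$ always decides.
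2. **Rectangles.** The seed vectors that produce a given transcript of rounds $1,\dots,t$ form a product set, since each node's consistency with the transcript depends only on its own seed. The full transcript determines $\Phi$: on its product set, $\Phi$ is a function of the seed of node 1 alone, and also of the seed of node 2 alone.
3. **Critical history.** Fix the seeds of a proper, possibly empty, subset of $V$. Let $t$ be the first round such that, in the remaining runs, the transcript through round $t$ always determines $\Phi$. By Balance, $t\ge1$. So some transcript $h$ of rounds $1,\dots,t-1$ leaves both outcomes possible. We call $(h,t)$ *critical*.

## III. IMPOSSIBILITY OF SUBQUADRATIC COST IN A UNIDIRECTIONAL RING

**Theorem 1** (Cost in a Ring). *In a unidirectional ring of odd size $n$, every $n-1$-strong-equilibrium $\mathcal A$ for consensus has $cost(\mathcal A)\ge n(n-1)$ and $msg(\mathcal A)\ge n(n-1)/2$. Cost $n(n-1)$ is attained.*

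*Proof.* The upper bound is the exchange of [4]: forward the inputs for $n-1$ rounds and decide on their XOR. Nothing that $v$ sends can affect what it receives before round $n$, so this is unbiasable.

For the lower bound, let node $i$ send to $i+1$ modulo $n$. Take a critical $(h,t)$ with no seeds fixed. Let $X=\prod X_i$ be the product set of $h$, and let $\theta=\mathbb P(\Phi=1\mid X)\in(0,1)$.

We use the following deviation against a node $v$. The coalition relays all of $v$'s messages around the ring. In round $\tau$, node $v-1$ then knows what $v$ sent through round $\tau-n+1$. This is all it needs to compute its honest round-$\tau$ message for any given seeds of $V\setminus\{v\}$. It can therefore change the seed it attributes to $u=v+1$ in the middle of the run, provided that the messages $v$ has received so far fit both seeds.

**Lemma 1.1.** *For every $v$ and all seeds $s_i\in X_i$ ($i\ne v$), the mean of $\Phi$ over $s_v\in X_v$ is $\theta$.*

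*Proof.* Let $u=v+1$. Take $s_u,s_u'\in X_u$, and fix $s_i\in X_i$ for $i\ne u,v$. If $s_v\in X_v$, then by induction on $j$, node $u+j$ sends the same messages under $s_u$ and $s_u'$ before round $t+j$. In particular, $v$ receives the same messages before round $t+n-2$.

In that round $v-1$ knows whether $h$ occurred. So the coalition can start with $s_u$ and switch to $s'_u$ exactly when $s_v\in X_v$. By Balance and unbiasability, this raises the probability of neither bit.

Write $E_v$ for averaging over $X_v$. We have shown that, on $X$, $E_v\Phi$ does not depend on $s_{v+1}$. That is, $E_v\Phi=E_vE_{v+1}\Phi$ for every $v$. Iterating around the ring gives $E_v\Phi=\theta$. ∎

For $0\le j\le n-2$, let $e(u,j)$ be the slot $(u+j,\,u+j+1,\,t+j)$. These $n(n-1)$ slots are distinct.

**Lemma 1.2.** *If $s,s'\in X$ differ only at $u$ and give $e(u,j)$ the same content, then $\Phi(s)=\Phi(s')$.*

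*Proof.* Let $v=u-1$. On $X$, the content of $e(u,j)$ depends only on the seeds of $u,\dots,u+j$, which do not include $v$. So the hypothesis remains true when $s_v$ is replaced by any seed in $X_v$. For each such seed, the two runs agree on the link leaving $u+j$ through round $t+j$. Hence they agree on the link entering $v$ through round $t+n-2$.

In round $t+n-1$, node $v-1$ knows $v$'s messages through round $t$. It therefore knows whether $h$ occurred and, if so, the outcomes of both runs. Let it switch from $s_u$ to $s'_u$ exactly when $h$ occurred and the switch changes the outcome to $\Phi(s')$. If $\Phi(s)\ne\Phi(s')$, this gives $\Phi(s')$ probability above $\frac12$, a contradiction. ∎

Fix the seeds of all nodes but $u$ within $X$. Both outcomes occur by Lemma 1.1, so by Lemma 1.2 the content of $e(u,j)$ is not constant. All $n(n-1)$ slots are therefore active.

Now reweight the conditional distribution on $X$ by $\frac1{2\theta}$ where $\Phi=1$, and by $\frac1{2(1-\theta)}$ where $\Phi=0$. By Lemma 1.1, $\Phi$ is then uniform given all seeds but $s_u$. By Lemma 1.2, the values of $s_u$ that leave $e(u,j)$ silent all have the same outcome. So each slot carries a message with probability at least $\frac12$, and some run has at least $n(n-1)/2$ messages. ∎

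## IV. IMPOSSIBILITY OF COST BELOW $6n-o(n)$

From here on the network is complete.

**Definition 5** (Ports). *A port is a pair $(w,t)$. A node $v$ writes to it if the slot $(v,w,t)$ is active, and reads from it if the slot $(w,v,t+1)$ is active.*

**Theorem 2** (Lower Bound in a Complete Network). *Every $n-1$-strong-equilibrium $\mathcal A$ for consensus in a complete network has $cost(\mathcal A)\ge 6n-o(n)$, whatever its number of rounds and the length of its messages.*

The main step shows that three nodes cannot share only two relays.

**Lemma 2.1.** *Let $n\ge5$, let $\mathcal A$ be unbiasable, and let $U$ be a set of three nodes with no active slot between any two of them. Then at least three ports are written by one node of $U$ and read by another.*

*Proof.* Assume there are at most two. Fix the seeds outside $U$ and take a critical $(h,t)$. Choose distinct nodes $w_1,w_2\notin U$ so that every such port of round $t$ is $(w_1,t)$ or $(w_2,t)$.

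Condition on $h$. For $v\in U$, let $m_v$ be the vector of messages that $v$ sends in round $t$, and let $M_v$ be its support. The three vectors are independent, and the outcome is a function $\Psi$ of them, with mean $\theta\in(0,1)$. We use the following notation:

1. $L(m_v)$ and $R(m_v)$ are the entries of $m_v$ addressed to $w_1$ and $w_2$, possibly silence.
2. When a node $v\in U$ is singled out, we write $\Psi(m,y)$. Here $m=m_v$, and $y\in Y=\prod_{u\in U\setminus\{v\}}M_u$. The maps $L,R$ act on $y$ coordinatewise.
3. A partial map $\sigma:M_v\to Y$ is *local* if, on its domain, $L(\sigma(m))$ depends only on $L(m)$, and $R(\sigma(m))$ depends only on $R(m)$.
4. $W_b(\sigma)=\mathbb P\big(\sigma(m)\text{ is defined and }\Psi(m,\sigma(m))=b\big)$. An element of $Y$ also denotes the corresponding constant map.

**Step 1: the deviation.** We claim that for every $v\in U$, local $\sigma$, $y\in Y$ and bit $b$,

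$$(1)\qquad W_b(\sigma)\le W_b(y).$$

For each $y'\in Y$, choose seeds $s(y')$ of $U\setminus\{v\}$ that are consistent with $h$ and produce $y'$. The coalition $V\setminus\{v\}$ plays honestly toward $v$ through round $t$, using $s(y)$ and the fixed seeds. In addition, each member always forwards to all the others what it receives from $v$. In round $t+1$ all members thus know whether $h$ occurred. If it did not, they continue honestly.

If $h$ occurred, they imitate the run with seeds $s(\sigma(m))$. This is possible whenever $\sigma(m)$ is defined:

- Through round $t$, what $v$ receives is the same for all seeds $s(y')$, since $U\setminus\{v\}$ sends it nothing.
- In round $t+1$, a node $w\notin U\cup\{w_1,w_2\}$ either has no active slot to $v$, or received nothing from $U\setminus\{v\}$ in round $t$. So its message does not depend on $\sigma(m)$.
- In round $t+1$, node $w_1$ needs only $L(\sigma(m))$, which it computes from $L(m)$. Likewise, $w_2$ computes $R(\sigma(m))$ from $R(m)$.
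- From round $t+2$ on, all members know $m$, and hence the new seeds. The honest message from $w$ to $v$ in round $\tau$ is determined by the seeds of $V\setminus\{v\}$, by $v$'s messages through round $\tau-2$, and by $v$'s message to $w$ in round $\tau-1$. Node $w$ knows all of these.

Then $v$ decides $\Psi(m,\sigma(m))$. By Balance, honest play with $s(y)$ yields $b$ with probability $\frac12$. The deviation differs from it only when $h$ occurs, so unbiasability gives (1).

Applying (1) to constant maps shows that $\mathbb E_m\Psi(m,y)=\theta$ for every $y$, whichever node $v$ is singled out. If $\sigma$ is local and defined everywhere, then (1) for both bits forces equality. In particular, if the map equal to $y'$ on a set $B\subseteq M_v$ and to $y$ elsewhere is local, then

$$(2)\qquad \mathbb E_m\big[\Psi(m,y')\mathbf 1_B\big]=\mathbb E_m\big[\Psi(m,y)\mathbf 1_B\big].$$

If $L(y')=L(y)$ and $R(y')=R(y)$, then (2) applies to every singleton $B$. Letting $v$ vary, we conclude that $\Psi$ depends on each $m_u$ only through $(L(m_u),R(m_u))$.

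**Step 2: conditioning on one entry leaves the mean unchanged.** Let $\mathsf L_v$ be the operator that averages over $m_v$ conditionally on $L(m_v)$, and define $\mathsf R_v$ similarly. Operators of different nodes commute.

If $R(y')=R(y)$, then (2) applies to every set $B=\{m:L(m)=\ell\}$. So $\mathsf L_v\Psi$ depends on $y$ only through $R(y)$, and $\mathsf L_v\Psi=\mathsf R_u\mathsf L_v\Psi$ for $u\ne v$. By symmetry, $\mathsf R_u\Psi=\mathsf L_v\mathsf R_u\Psi$. Hence $\mathsf L_v\Psi=\mathsf R_u\Psi$ whenever $u\ne v$. Naming the nodes of $U$ as $1,2,3$, we get

$$\mathsf L_1\Psi=\mathsf R_2\Psi=\mathsf L_3\Psi=\mathsf R_1\Psi=\mathsf L_2\Psi=\mathsf R_3\Psi .$$

Call this function $\Theta$. Fix $v$ and $y'$, and let $B=\{m:\Theta(m,y')>\theta\}$. Membership in $B$ is determined by $L(m)$, and also by $R(m)$. So (2) holds for every $y$. Its left side is $\mathbb E_m[\Theta(m,y')\mathbf 1_B]$, and by Step 1 its right side averages over $y$ to $\theta\,\mathbb P(B)$. Thus $B$ is empty. Since $\Theta$ has mean $\theta$, it follows that $\Theta\equiv\theta$.

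**Step 3: a profitable deviation.** Fix $v$ and any point $(m^*,y)$, and let $b=\Psi(m^*,y)$. For $u\ne v$ we have $\mathsf R_u\Psi=\mathsf L_u\Psi=\theta\in(0,1)$. So there are $y',y''\in Y$ with

$$R(y')=R(y),\qquad L(y'')=L(y),\qquad \Psi(m^*,y')=\Psi(m^*,y'')=1-b .$$

Define three maps, according to which of the entries $L(m),R(m)$ agree with those of $m^*$:

| Agreeing entries | neither | only $L$ | only $R$ | both |
|---|---|---|---|---|
| $\sigma'$ | $y$ | $y'$ | $y$ | $y'$ |
| $\sigma''$ | $y$ | $y$ | $y''$ | $y''$ |
| $\sigma$ | $y$ | $y'$ | $y''$ | undefined |

All three are local. The first two are defined everywhere, so $W_b(\sigma')=W_b(\sigma'')=W_b(y)$.

In the expression $W_b(\sigma)+W_b(y)-W_b(\sigma')-W_b(\sigma'')$, the first three columns cancel. In the last column $\Psi(m,\cdot)=\Psi(m^*,\cdot)$, so only the constant map $y$ yields $b$. That column has positive probability. Hence $W_b(\sigma)>W_b(y)$, contradicting (1). ∎

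**Proof of Theorem 2.** Assume $cost(\mathcal A)\le6n$ and fix an integer $D\ge1$. Call a node *heavy* if it is an endpoint of more than $D$ active slots, and *light* otherwise. At most $12n/D$ nodes are heavy. Call a light node *cheap* if it shares at most five active slots with heavy nodes.

We use the sunflower lemma of Erdős and Rado [7]: for all $D$ and $N$ there is $K$ such that, among any $K$ sets of size at most $D$ (repetitions allowed), some $N$ have all pairwise intersections equal to one set $Z$. Take $N=3^D(2D+3)$, and suppose there are $K$ cheap nodes.

Apply the lemma to the sets of ports that these nodes write to or read from. Among the $N$ nodes obtained, some $2D+3$ use each port of $Z$ in the same way: writing only, reading only, or both. Each of them shares active slots with at most $D$ others. So three of them have no active slot between them.

A port written by one of these three and read by another lies in $Z$. It is therefore both written and read by all $2D+3$ nodes, and so belongs to a heavy node. By Lemma 2.1 there are three such ports. They give a cheap node six active slots shared with heavy nodes, a contradiction.

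Hence $cost(\mathcal A)\ge6(n-12n/D-K)$, where $K$ depends only on $D$. Since $D$ is arbitrary, the theorem follows. ∎

## V. AN $n-1$-STRONG-EQUILIBRIUM WITH $6n-6$ MESSAGES

**Theorem 3** (A Three-Relay Algorithm). *For all $n\ge3$ and $r\ge2$, there is a randomized two-round algorithm of cost $6n-6$ in the complete network that computes the sum of inputs $x_v\in\mathbb Z_r$ and has the following property. If $v$ is honest and $x_v$ is uniform and private, then under every strategy of $V\setminus\{v\}$, node $v$ outputs each value with probability at most $1/r$. The messages have $O(\log nr)$ bits in round 1 and $O(n\log nr)$ bits in round 2.*

Each node splits its input among three relays, which must answer before they can compare their shares. This is the split-state tampering model of non-malleable codes, and Lemma 3.1 is a random-code argument of the kind introduced there by Dziembowski *et al.* [8]. Such an argument leaves a small bias, which an equilibrium cannot afford. We remove the bias by giving different nodes groups of coprime orders.

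Let $\gamma=1/(24r^2)$ and $P=\lceil c_0r^4n\log(nr)\rceil$. For a large enough absolute constant $c_0$, the interval $[P,2P]$ contains $n$ distinct primes $p_1,\dots,p_n$ by Chebyshev's estimates, and

$$(3)\qquad r/P\le\gamma,\qquad 2\gamma^2P\ge 9n\ln(2P)+\ln(2nr).$$

For a node $v$, with $p=p_v$, we define the following:

1. $G_v=\mathbb Z_p^2\times\mathbb Z_p$, with elements written $g=(\bar g,g')$.
2. A *codeword* is a triple of *shares* $c=(c_1,c_2,c_3)\in G_v^3$ with $c_1+c_2+c_3=0$.
3. $d(c)\in\{0,\dots,p-1\}$ is the residue of $c_1'-c_2'$. The codeword is *proper* if $d(c)<r\lfloor p/r\rfloor$.
4. $val_v(c)=\lambda_v(\bar c_1,\bar c_2)+d(c)\bmod r$, for a public table $\lambda_v:\mathbb Z_p^2\times\mathbb Z_p^2\to\mathbb Z_r$ chosen in Lemma 3.1.

Nodes $1,2,3$ also serve as the relays. A message from a node to itself is handled locally. Unexpected messages are ignored, and a missing or malformed message causes an abort.

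**Algorithm 1:**

```
     do_sum(v, x):
1        c := a uniformly random proper codeword with val_v(c) = x
2        round 1: for j = 1,2,3: send c_j to relay j
3        round 2: if v is a relay:
4            send each node u the shares received from all nodes but u
5        for each u ≠ v:
6            c[u] := the three shares of u reported by the relays
7            if c[u] does not sum to 0 in G_u: ABORT
8        return (x + sum of val_u(c[u]) over u ≠ v) mod r
     end do_sum
```

Each round has $3(n-1)$ messages of the stated length, and an honest run returns the sum of the inputs. The encoding has two properties.

**(E1)** *Given $x_v$, each single share is uniform on $G_v$.* Indeed, $(\bar c_1,\bar c_2)$ is uniform, since each value of this pair admits $\lfloor p/r\rfloor$ values of $d$. Given $(\bar c_1,\bar c_2,d)$, each of $c_1'$, $c_2'=c_1'-d$ and $c_3'=d-2c_1'$ is uniform, since $p$ is odd.

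**(E2)** *For uniform $x_v$, the codeword is uniform among the proper ones.* These form a fraction at least $1-r/p\ge1-\gamma$ of all codewords. So an event containing a fraction $\alpha$ of all codewords has probability at most $\min(\alpha+\gamma,\,2\alpha)$.

Let $H_v=\prod_{u\ne v}G_u$. A *tampering* against $v$ is a triple $F$ of maps $F_j:G_v\to H_v$. It is *accepted* on $c$ if $F_1(c_1)+F_2(c_2)+F_3(c_3)=0$. In that case it presents a codeword for each $u\ne v$, and we let $y_F(c)$ be the sum of their values. It *yields* $b$ on $c$ if it is accepted and $val_v(c)+y_F(c)=b$. Let $\eta(F)$ be the fraction of all codewords on which $F$ is rejected.

**Lemma 3.1.** *The tables can be chosen so that, for all $v$, $F$ and $b$, the tampering $F$ yields $b$ on at most a fraction $(1-\eta(F))/r+\gamma$ of the codewords.*

*Proof.* Choose all table entries independently and uniformly. Fix $v,F,b$ and the tables of the other nodes. Split the codewords of $v$ into $p^4$ equal blocks according to $(\bar c_1,\bar c_2)$.

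The fraction of a block on which $F$ yields $b$ depends only on that block's entry of $\lambda_v$. Its mean is $1/r$ times the accepted fraction of the block. By Hoeffding's inequality, the claimed bound fails with probability at most $e^{-2\gamma^2p^4}$.

There are at most $(2P)^{9np^3}$ tamperings against $v$. By (3), the failure probability for each pair $(v,b)$ is at most $1/(2nr)$. So random tables succeed with probability at least $\frac12$. ∎

The next lemma uses the self-correction argument of Blum, Luby and Rubinfeld [9].

**Lemma 3.2.** *If $\eta=\eta(F)<\frac17$, there are $z_1,z_2,z_3\in H_v$ with sum 0 such that each $F_j$ equals $z_j$ outside a fraction at most $2\eta$ of $G_v$.*

*Proof.* Fix $g\in G_v$. For independent uniform $a,\tilde a\in G_v$, both $(a+g,\,\tilde a,\,-a-\tilde a-g)$ and $(a,\,\tilde a+g,\,-a-\tilde a-g)$ are uniform codewords. If $F$ is accepted on both, then

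$$F_1(a+g)-F_1(a)=F_2(\tilde a+g)-F_2(\tilde a).$$

Fixing the best $\tilde a$, we obtain $\varphi(g)\in H_v$ with

$$\mathbb P_a\big(F_1(a+g)-F_1(a)=\varphi(g)\big)\ge1-2\eta.$$

Given $g_1,g_2$, since $6\eta<1$, some $a$ satisfies this equality at all three pairs $(a,g_1)$, $(a+g_1,g_2)$ and $(a,g_1+g_2)$. Hence $\varphi(g_1+g_2)=\varphi(g_1)+\varphi(g_2)$. The orders of $G_v$ and $H_v$ are coprime, so $\varphi=0$.

Averaging over $g$, two independent uniform points have the same image under $F_1$ with probability at least $1-2\eta$. So some value $z_1$ has probability at least $1-2\eta$. The same argument gives $z_2$ and $z_3$. Since $7\eta<1$, some accepted codeword has $F_j(c_j)=z_j$ for all $j$. Thus $z_1+z_2+z_3=0$. ∎

**Proof of Theorem 3.** Fix the inputs and randomness of $V\setminus\{v\}$. Their round-1 messages are then constants. So the list that relay $j$ reports to $v$ is a function $F_j(c_j)$ of the one share it received from $v$. If $v$ is itself relay $j$, then $F_j$ is constant. Replacing malformed lists by well-formed ones can only raise the probability of an output. It therefore suffices to bound the probability that a tampering $F$ yields $b$.

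**Case 1:** $\eta(F)\ge\frac1{12r}$. By Lemma 3.1 and (E2), the probability is at most

$$\frac1r-\frac1{12r^2}+2\gamma=\frac1r .$$

**Case 2:** $\eta(F)<\frac1{12r}$. Take $z_1,z_2,z_3$ from Lemma 3.2, and call the share $c_j$ *exceptional* if $F_j(c_j)\ne z_j$. Let $\delta$ be the largest of the three fractions of exceptional shares, attained at $j_0$. Then $\delta\le\frac1{6r}$.

- If no share is exceptional, $y_F(c)$ is a fixed value $y^*$. To yield $b$ in this way, we need $x_v=b-y^*$ and $c_{j_0}$ not exceptional. By (E1), this has probability $(1-\delta)/r$.
- If exactly one share is exceptional, $F$ is rejected.
- The shares of a uniform codeword are pairwise independent. By (E2), at least two are exceptional with probability at most $2\cdot3\delta^2\le\delta/r$.

The total is at most $1/r$. ∎

**Corollary 1.** *In a complete network with $n\ge3$, two rounds and $6n-6$ messages suffice for:*

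1. *an $n-1$-strong-equilibrium for consensus, when $n$ is odd;*
2. *an $n-2$-strong-equilibrium for consensus, when $n$ is even;*
3. *an $n-1$-strong-equilibrium for electing a uniformly random leader, when utilities depend on who is elected and failure is worth no more than any leader.*

*Proof.* For 1, take $r=2$. The XOR of an odd number of bits is one of them, so validity holds, and Proposition 1 applies. For 2, let node $n$ use 0 in place of its input. A coalition of size at most $n-2$ misses some $v\ne n$, to which Theorem 3 applies. For 3, take $r=n$ and let each node draw $x_v$ uniformly.

In 2 and 3, a deviation raises the probability of no legal outcome, so no member gains. ∎

## VI. THE COST OF DETERMINISM

**Theorem 4** (Deterministic Cost). *Let $n$ be odd and the network complete. There is a deterministic two-round $n-1$-strong-equilibrium for consensus with one-bit messages and cost at most $n\log n+\frac12n\log\log n+O(n)$. Every deterministic $n-1$-strong-equilibrium $\mathcal A$ for consensus satisfies*

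$$cost(\mathcal A)\ge n\log n-n\log\log n-O(n),\qquad msg(\mathcal A)=\Omega\!\left(\frac{n\log n}{\log\log n}\right).$$

*Proof.* Let $k\le n$ be the least integer with $\binom{k}{\lfloor k/2\rfloor}\ge n$. Then $k=\log n+\frac12\log\log n+O(1)$. Nodes $1,\dots,k$ serve as relays, and the nodes are assigned distinct sets $A_v$ of $\lfloor k/2\rfloor$ relays. In particular, $A_u\setminus A_v\neq\emptyset$ for $u\ne v$. Separating all pairs of players by logarithmically many sets is an idea used, in time rather than in space, by Chor and Rabin [10].

**Algorithm 2:**

```
     do_consensus(v, x):
1        round 1: send x to every relay in A_v
2        round 2: if v is a relay:
3            for each node u with v ∉ A_u:
4                send u the XOR of the bits of all i ≠ u with min(A_i \ A_u) = v
5        return x XOR (the bits sent to v in round 2 by the relays outside A_v)
     end do_consensus
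```

The cost is at most $kn$. In an honest run, each input enters each decision exactly once. Every bit that $v$ adds to its input either comes from a relay that has heard nothing depending on that input, or is computed by $v$ from round-1 messages of other nodes. So the algorithm is unbiasable.

We turn to the lower bounds. By Balance, flipping any one input flips the outcome.

Fix the inputs outside a set $U$. Call $(U,t)$ *quiet* if the remaining $2^{|U|}$ runs have the same transcript before round $t$. In that case the round-$t$ messages of $v\in U$ depend only on its input $x_v$. We now let $A_v$ denote the set of recipients whose round-$t$ message from $v$ changes with $x_v$.

**Lemma 4.1.** *Let $(U,t)$ be quiet, and let $u\ne v$ in $U$ satisfy $A_v\ne\emptyset$ and $v\notin A_u$. Then in each of these runs, flipping $x_u$ changes the content of $(w,v,t+1)$ for some $w\in(A_u\cup\{u\})\setminus A_v$.*

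*Proof.* Suppose this fails at the input vector $x$. The coalition $V\setminus\{v\}$ pretends to hold the inputs in $x$, except that it chooses $x_u$, as a function of the true $x_v$, so that the outcome is 1.

Through round $t$, the messages to $v$ depend on neither $x_u$ nor $x_v$. In round $t+1$, the nodes of $A_v$ know $x_v$. They send $v$ the required messages and inform the rest of the coalition.

For $w\notin A_v$, the round-$(t+1)$ message to $v$ does not depend on $x_v$. Nor does it depend on $x_u$: this is our assumption if $w\in A_u\cup\{u\}$, and otherwise $w$ has seen nothing that depends on $x_u$. From round $t+2$ on, all members know $x_v$. So $v$ always decides 1, a contradiction. ∎

**Lemma 4.2.** *There is a quiet $(U,t)$ with $|U|\ge n-4\,msg(\mathcal A)/n$ and $A_v\ne\emptyset$ for all $v\in U$.*

*Proof.* Let $t_0$ be the first round in which the $2^n$ transcripts are not all equal. Then $(V,t_0)$ is quiet, and $E=\{v:A_v\ne\emptyset\}$ is nonempty.

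For $u\notin E$ and $v\in E$, Lemma 4.1 shows that flipping $x_u$ always changes the slot $(u,v,t_0+1)$. That slot is thus used in at least half of the runs. So $|E|(n-|E|)\le2\,msg(\mathcal A)$, and one of $E$ and $V\setminus E$ has at most $4\,msg(\mathcal A)/n$ nodes.

If it is $V\setminus E$, take $(E,t_0)$. Otherwise take $(V\setminus E,t_0+1)$, for which $A_u\supseteq E$ for every $u\notin E$. In both cases the other inputs are fixed arbitrarily. ∎

The next lemma is a variant of the classical set-pair inequalities of Katona and Szemerédi [11] and Tuza [12].

**Lemma 4.3.** *Let $\Gamma$ be a finite graph with degrees $d_v$, and give each vertex disjoint finite sets $A_v,B_v$. Suppose $A_u\cap B_v\ne\emptyset$ for all distinct nonadjacent $u,v$. Then for $0<q<1$,*

$$\sum_v \frac{q^{|A_v|}(1-q)^{|B_v|}}{1+d_v}\le1 .$$

*Proof.* Mark each element independently with probability $q$. The vertices $v$ with all of $A_v$ marked and none of $B_v$ marked form a clique. On a clique, the weights $1/(1+d_v)$ sum to at most 1. Now take expectations. ∎

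In proving each lower bound, we may assume that the measure in question is at most $n\log n$. Take $(U,t)$ from Lemma 4.2, so that $m=|U|\ge n-4\log n$.

**The bound on $cost$.** Write $K=cost(\mathcal A)$. For $v\in U$, let $B_v$ be the set of $w\notin A_v$ for which $(w,v,t+1)$ is active. Then $\sum_{v\in U}(|A_v|+|B_v|)\le K$.

Define a graph $\Gamma$ on $U$ by joining $u$ and $v$ whenever $v\in A_u$ or $u\in B_v$. It has at most $K$ edges, and by Lemma 4.1 it meets the hypothesis of Lemma 4.3. Taking $q=\frac12$ and using the inequality of arithmetic and geometric means twice, we get

$$m\,2^{-K/m}\le1+2K/m .$$

Hence $K\ge m\log m-m\log(1+2K/m)\ge n\log n-n\log\log n-O(n)$.

**The bound on $msg$.** Let $\mu=msg(\mathcal A)/m$, and let $\pi(w,v)$ be the fraction of the $2^m$ runs that use the slot $(w,v,t+1)$. Averaging over these runs gives

$$\sum_{v\in U}\Big(\tfrac12|A_v|+\sum_w\pi(w,v)\Big)\le\mu m .$$

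So $\mu\ge\frac12$, and the summand is at most $2\mu$ on a set $U'$ of at least $m/2$ nodes. Put $a=4\mu+1\ge3$. For $v\in U'$, let $B_v=\{w\notin A_v:\pi(w,v)\ge\frac1{2a}\}$. Then $|A_v|+1\le a$ and $|B_v|\le a^2$.

Let $u\ne v$ lie in $U'$, with $v\notin A_u$. By Lemma 4.1, the values $\pi(w,v)$ sum to at least $\frac12$ over $w\in(A_u\cup\{u\})\setminus A_v$. So one of these $w$ lies in $B_v$.

Thus Lemma 4.3 applies to the graph on $U'$ defined by the same rule as before. Its average degree is at most $2(a+a^2)\le 4a^2-1$. With $q=a^{-2}$, each numerator is at least $a^{-2a}/4$. By convexity, $m\le32\,a^{2a+2}$. Hence $\mu=\Omega(\log n/\log\log n)$. ∎

## VII. CONCLUSION

An $n-1$-strong-equilibrium for consensus has only one possible decision rule, but its cost depends on the network and on the use of randomness. The optimal cost is $n(n-1)$ in a unidirectional ring. In a complete network it is $(1+o(1))\,n\log n$ for deterministic algorithms and $(6-o(1))\,n$ for randomized ones.

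Algorithms 1 and 2 rely on the coalition having no channel faster than the links. The tables of Algorithm 1 have size polynomial in $n$ and $r$, but are obtained by random choice. For consensus its messages total $O(n^2\log n)$ bits, so Algorithm 2 is the cheaper one in bits. We leave open the optimal number of bits for randomized algorithms, the exact asymptotics of $msg$, and the cost in a bidirectional ring.
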